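# The Exact Power of Local Greedy Algorithms for Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

For MAX SAT, one randomized greedy pass reaches the same ratio as the standard linear program. We determine what such a pass can achieve for every weighted constraint satisfaction problem with a finite alphabet and finitely many nonnegative payoff functions. The $n$ variables arrive in an order fixed by an oblivious adversary, each with all of its constraints. An online algorithm is *local greedy* if, apart from $o(n)$ bits of working memory, it consults only the records it has left at the neighbors of the current variable.

We prove that the supremum of the ratios of local greedy algorithms equals the integrality ratio of a new relaxation, the *causal LP*. A randomized linear-time algorithm comes within any fixed $\varepsilon$ of this value. We also prove that no online algorithm, local or not, beats the integrality ratio of the basic LP. Together these results give the optimal ratio among all online algorithms for MAX $k$CSP over $q$ letters, namely $q^{1-k}$, and for every Boolean problem of arity two that is closed under negations. For arity three, local greedy algorithms can be strictly weaker than the basic LP, even with negations.

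## 1 Introduction

A maximum constraint satisfaction problem (CSP) is specified by an alphabet $\Sigma$ of size $q\ge2$ and a finite set $\Gamma$ of nonzero payoff functions $P:\Sigma^r\to[0,1]$. The arities satisfy $1\le r\le k$, where $k\ge 2$. An instance $I$ has $n$ linearly ordered variables and a set of constraints $C=(P;x_1,\dots,x_r)$, each on distinct variables and with a weight $w_C>0$. We seek an assignment $\pi$ maximizing
$$\mathrm{val}_I(\pi)=\sum_C w_C\,P(\pi(x_1),\dots,\pi(x_r)).$$
The maximum is denoted by $\mathrm{Opt}(I)$ and the total weight by $W(I)$.

An *online algorithm* receives the variables in their order. With $x$ it sees every constraint containing $x$ in full, and it must then fix $x$ irrevocably. It has ratio $c$ if its expected value is at least $c\cdot\mathrm{Opt}(I)$ on every instance.

The best understood case is MAX SAT. Johnson's greedy algorithm [9] has ratio $\frac23$ [3], whereas linear programming gives $\frac34$ [22, 8]. Williamson asked whether linear programming is needed for $\frac34$. Poloczek and Schnitger [16] showed that it is not: their online Slack–Algorithm reaches the same ratio. Simpler versions followed [2, 17], and the double greedy algorithm of [2] likewise matches the LP ratio $\frac12$ for MAX DICUT.

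Poloczek [15] proved that $\frac34$ is optimal online when the signs of future literals are hidden. The case of full clause information, raised by Pena and Borodin [14], was settled recently by Lalani [13].

These results concern individual problems. They do not explain why a greedy pass meets the LP bound, or whether it always can. Other models have theories covering all CSPs. The basic semidefinite program describes polynomial time under the Unique Games Conjecture [18], and the basic LP describes constant-time and multi-pass streaming algorithms [23, 5]. The algorithms in those models inspect the surroundings of a variable before committing to its value. An online algorithm cannot do so, since part of the surroundings has not arrived.

### 1.1 Our Contributions.

An online algorithm is **local greedy** if it has the following form. When processing $x$, it reads

- the name and position of $x$, the number $n$, and all constraints containing $x$,
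- the records of the earlier variables occurring in these constraints,
- a working memory of $o(n)$ bits, and a random string shared by all steps.

It then fixes $x$, writes a record of arbitrary length for $x$, and updates the working memory. The computation within a step is unrestricted. Johnson's algorithm, the Slack–Algorithm and double greedy for MAX DICUT are local greedy and need no working memory. The model is close to the orderless-local algorithms of [10] and the sequential local model of [7].

Let $\Delta$ be the set of distributions on $\Sigma$. The *basic LP* chooses some $p_x\in\Delta$ for each variable and a distribution $\mu_C$ on $\Sigma^r$ for each constraint. It maximizes $\sum_Cw_C\,\mathbb E_{\mu_C}[P]$ subject to $\mu_C^x=p_x$ for all $x\in C$, where $\mu_C^x$ is the marginal at $x$.

We weaken these equations. The **stub** $C|_x$ is obtained from $C=(P;x_1,\dots,x_r)$ by replacing every variable later than $x$ with $*$. The **causal LP** has the same unknowns and objective as the basic LP, but only requires
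$$\sum_{C\ni x:\ C|_x=\beta}w_C\,(\mu_C^x-p_x)=0\qquad\text{for every variable $x$ and every stub $\beta$.}\tag{1.1}$$
Thus constraints that differ only in the future of $x$ have to agree with $p_x$ only on average. The optimal values satisfy $\mathrm{Opt}\le\mathrm{LP}\le\mathrm{CLP}$. Taking infima over instances with at least one constraint, we set
$$\lambda(\Gamma)=\inf_I\frac{\mathrm{Opt}(I)}{\mathrm{LP}(I)},\qquad \gamma(\Gamma)=\inf_I\frac{\mathrm{Opt}(I)}{\mathrm{CLP}(I)}.$$

**Theorem 1.1.** *The following holds for every $\Gamma$.*

*(a) For every $\varepsilon>0$ there is a local greedy algorithm with ratio $\gamma(\Gamma)-\varepsilon$. It uses no working memory and, for fixed $\Gamma$ and $\varepsilon$, a linear number of arithmetic operations and random draws.*

*(b) No local greedy algorithm has a ratio larger than $\gamma(\Gamma)$.*

*(c) If the payoffs are rational, then $\gamma(\Gamma)$ can be computed to any prescribed accuracy.*

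Let $\kappa(\Gamma)$ be the supremum of the ratios of *all* randomized online algorithms.

**Theorem 1.2.** *For every $\Gamma$ we have $\gamma(\Gamma)\le\kappa(\Gamma)\le\lambda(\Gamma)$.*

The upper bound extends the $\frac34$ bound of [13] to every CSP. For instance, it shows that the random assignment is an optimal online algorithm for MAX CUT.

By Theorem 1.1, designing a greedy algorithm reduces to rounding a linear program offline. This yields the following values.

**Theorem 1.3.**

*(a) Every $\Gamma$ satisfies $\gamma\ge q^{1-k}$. If $\Gamma$ contains all conjunctions $x_1=a_1\wedge\dots\wedge x_k=a_k$, as for MAX $k$AND and MAX $k$CSP, then $\gamma=\kappa=\lambda=q^{1-k}$.*

*(b) Let $\Sigma=\{-1,1\}$ and $k=2$, and let $\Gamma$ be closed under negating arguments. Write each payoff as $P=c_0+c_1x+c_2y+c_{12}xy$. Then*
$$\gamma=\kappa=\lambda=\min_{P\in\Gamma}\frac{c_0}{c_0+|c_{12}|}.$$

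*(c) For unit clauses and implications, $\Gamma=\{x,\ \overline x,\ \overline x\vee y\}$, we have $\gamma=\kappa=\frac56$, although $\lambda=1$.*

*(d) There is a family of payoffs over the Boolean alphabet, of arity at most three and closed under negating arguments, with $\gamma<\lambda$.*

The ratio $q^{1-k}$ was obtained by linear programming in [21, 20]. We know of no earlier online algorithm approaching it for $k\ge3$. We do not determine whether $\kappa=\gamma$ holds for every $\Gamma$.

Several ingredients have precedents.

- As in [16], each step is randomized so that one inequality holds for every value the optimum might give to the current variable.
- We obtain this step from the minimax argument for calibrated forecasts, due to Hart (see [6]). Forecasts of the offline optimum also underlie the posterior matching method of [11].
- Grouping variables into finitely many classes follows [19], and Lemma 2.3 is the multiscale argument of Drucker [4].
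- Section 3 adapts the comparison of planted and unplanted instances in [23, 5] to causal solutions.
- Section 4 combines the link between the basic LP and symmetric operations [12] with a hierarchy of random symmetries. Lalani [13] uses such a hierarchy, with sign changes, for MAX SAT.

### 1.2 Organisation of the Paper.

Section 2 develops the algorithm. Its single step is the subject of Sect. 2.1, and Sect. 2.2 reduces the analysis to one invariant. Sect. 2.3 connects the invariant with the causal LP, and Sect. 2.4 proves Theorem 1.1(a). Parts (b) and (c) follow in Sect. 3, and Theorem 1.2 in Sect. 4. The appendix contains the proof of Theorem 1.3.

## 2 A $(\gamma-\varepsilon)$ Approximation

We identify a letter $a$ with the point mass $e_a\in\Delta$ and extend each payoff multilinearly to $\Delta^r$. The value of a fractional assignment is then the expected value of its independent rounding, so it is at most $\mathrm{Opt}$. Moreover
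$$|P(y_1,\dots,y_r)-P(y'_1,\dots,y'_r)|\le\sum_i\|y_i-y_i'\|_1.\tag{2.1}$$
Norms without a subscript are Euclidean. Let $\rho>0$ be the smallest expected payoff of a function in $\Gamma$ under the uniform distribution.

### 2.1 A Single Step.

Fix $\delta>0$. Cover $\Delta$ by a finite set $S$ of nonempty rational polytopes $s\subseteq\Delta$ of $\ell_1$-diameter at most $\delta$. We call them *cells*. The algorithm gives each variable $x$ a cell $s_x$, which serves as a forecast of its optimal value.

A *pattern* $\tau=(P,\prec,s_1,\dots,s_r)$ consists of a payoff, a linear order on its argument positions, and a cell for each position. The *prefix* $\tau|_i$ retains $P$ and the positions $j\preceq i$, with their order and cells. Its *last cell* is $s_i$. At the end of a run every constraint has a pattern, with $\prec$ the order of arrival.

With each prefix $\psi$ we associate a *price vector* $\theta_\psi\in\mathbb R^\Sigma$, and we require
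$$\langle\theta_\psi,p\rangle\ge0\qquad\text{for all $p$ in the last cell of $\psi$.}\tag{2.2}$$

Suppose $x$ arrives. For $C\ni x$, let $\psi(C,s)$ be the prefix of $C$ ending at $x$ that results from choosing $s_x=s$. It depends only on $C$, on $s$, and on the cells and order of the earlier variables of $C$. Put
$$g_{x,s}=\sum_{C\ni x}w_C\,\theta_{\psi(C,s)}.$$

**Lemma 2.1.** *There is a distribution $\sigma_x$ on $S$ with $\sum_s\sigma_x(s)\,g_{x,s}(a)\ge0$ for all $a\in\Sigma$.*

*Proof.* Consider the zero-sum game in which the maximizer picks $s$, the minimizer picks $a$, and the payoff is $g_{x,s}(a)$. Every mixed strategy $p$ of the minimizer lies in some cell $s$, and then $\langle g_{x,s},p\rangle\ge0$ by (2.2). The minimax theorem gives $\sigma_x$. □

### 2.2 An Overview of the Analysis.

Let $Q\subseteq\Delta$ be a finite set of rational points that contains the uniform distribution and comes within $\ell_1$-distance $\delta$ of every point of $\Delta$. A *rounding rule* is a map $f:S\to Q$.

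The algorithm draws one rule $f$ from a distribution $F$ at the start. For each arriving $x$ it draws $s_x$ from $\sigma_x$, and then draws the value of $x$ from $f(s_x)$. All draws use fresh randomness. We aim for the invariant
$$\mathbb E_{f\sim F}\,P(f(s_1),\dots,f(s_r))\ \ge\ \alpha P(a)+\sum_{i=1}^r\theta_{\tau|_i}(a_i)\tag{2.3}$$
for every pattern $\tau=(P,\prec,s_1,\dots,s_r)$ and every $a\in\Sigma^r$.

**Lemma 2.2.** *If (2.2) and (2.3) hold, then the algorithm has ratio $\alpha$.*

*Proof.* Let $\pi$ be an optimal assignment. The cells are independent of $f$ and of the coins used for the values. Given all cells, the expected payoff of a constraint is therefore the left side of (2.3). Apply (2.3) to each constraint, with $a$ the restriction of $\pi$, and take the weighted sum. We get
$$\mathbb E[\mathrm{val}\mid\text{all cells}]\ \ge\ \alpha\,\mathrm{Opt}+\sum_x g_{x,s_x}(\pi(x)).$$
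By Lemma 2.1, the term of $x$ has nonnegative expectation given the cells of the earlier variables. □

Conditions (2.2) and (2.3) are linear in $(\alpha,F,\theta)$, and (2.2) needs to be checked only at vertices. Maximizing $\alpha$ is thus a finite linear program that depends on $\Gamma$, $S$ and $Q$, but not on the instance. It is feasible with $\alpha=0$ and $\theta=0$, and Lemma 2.2 implies $\alpha\le1$. Let $\alpha_\delta$ be its optimum.

### 2.3 How to Choose the Prices?

We show that if no good prices exist, then the causal LP has a large gap. The dual of the program supplies weights on patterns, and we would like to use the cells as variables. However, different patterns may order the same cells differently, or repeat a cell. We therefore make many copies of each cell and spread them over time, in a way that no assignment can exploit.

Let $L=k^H$. Divide $[L]$ recursively into $k$ equal intervals, so that there are $k^h$ intervals of depth $h$. Choose $h\in\{0,\dots,H-1\}$ uniformly, and then a uniform interval $R$ of depth $h$. Let $R_1,\dots,R_k$ be its parts from left to right. For vectors $y_1,\dots,y_L$, write $y_R$ for their average over $R$.

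**Lemma 2.3.** *If $\|y_\ell\|^2\le B$ for all $\ell$, then $\mathbb E\sum_{j=1}^k\|y_{R_j}-y_R\|\le k\sqrt{B/H}$.*

*Proof.* Let $E_h\in[0,B]$ be the mean of $\|y_R\|^2$ over the intervals of depth $h$. Since $y_R$ is the average of the $y_{R_j}$, the mean of $\frac1k\sum_j\|y_{R_j}-y_R\|^2$ at depth $h$ is $E_{h+1}-E_h$. These differences sum to at most $B$, so their average is at most $B/H$. Now apply Cauchy–Schwarz. □

**Lemma 2.4.** $\alpha_\delta\ge\gamma(\Gamma)-2k\delta/\rho$.

*Proof.* Assign multipliers $\nu(\tau,a)\ge0$ to the inequalities (2.3). By LP duality they can be chosen with the following three properties, which correspond to the unknowns $\alpha$, $\theta$ and $F$.

1. $\sum_{\tau,a}\nu(\tau,a)P(a)=1$.
2. For each prefix $\psi$ ending at position $i$, the vector $\sum_{\tau:\,\tau|_i=\psi}\sum_a\nu(\tau,a)\,e_{a_i}$ is a nonnegative multiple of a point in the last cell of $\psi$.
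3. $\sum_{\tau,a}\nu(\tau,a)P(f(s_1),\dots,f(s_r))\le\alpha_\delta$ for every rounding rule $f$.

Let $W=\sum_{\tau,a}\nu(\tau,a)$. Property 3 for the constant uniform rule gives $\rho W\le\alpha_\delta\le1$.

*The instance.* We build $I^*$ on the variables $S\times[L]$, ordered by their second coordinate with ties broken arbitrarily. Draw $R$ as above, and then independent uniform times $t_j\in R_j$. Thus $t_1<\dots<t_k$. A pattern $\tau$ and a tuple $t$ define a constraint with payoff $P$: if position $i$ is the $j$th under $\prec$, it holds the variable $(s_i,t_j)$.

Each triple $(\tau,a,t)$ contributes mass $\nu(\tau,a)\Pr[t]$ to its constraint. Let $w_C$ be the total mass of $C$, and let $\mu_C$ be the distribution of $a$ within this mass. Constraints of mass zero are omitted. Then $W(I^*)=W$, and $\mu$ has objective value 1 by Property 1.

*Its causal value.* For $x=(s,\ell)$ let $p_x$ be any point of $s$. Specifying a stub at $x$ is the same as specifying a prefix with last cell $s$ together with the times $t_1,\dots,t_j=\ell$. The times are independent of $(\tau,a)$. By Property 2, the weighted average of $\mu_C^x$ over the constraints with this stub therefore lies in $s$, and so is within distance $\delta$ of $p_x$.

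Consequently, for each stub there is a random map $\Sigma\to\Sigma$ that turns this average into $p_x$ and changes a letter drawn from the average with probability at most $\delta$. In every $\mu_C$, apply to the coordinate of each $x\in C$ the map of the stub $C|_x$. The result satisfies (1.1), and at most $k\delta W$ of the mass is changed. Hence
$$\mathrm{CLP}(I^*)\ge1-k\delta W.$$

*Its integral value.* Given an assignment, let $y_\ell\in\Delta^S$ list the values of the variables $(s,\ell)$. Then $\|y_\ell\|^2=|S|$. Conditioned on $R$ the times are independent. So the expected payoff of a pattern is $P$ evaluated at the points $y_{R_j}(s_i)$, where $j$ is the rank of $i$ under $\prec$.

Replace every $y_{R_j}$ by $y_R$. By (2.1) and Lemma 2.3, the total value changes by at most $kW\sqrt{q|S|/H}$. Next move each $y_R(s)$ to a nearest point of $Q$, which changes the value by at most $k\delta W$. For each $R$ we now have a rounding rule, so Property 3 gives
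$$\mathrm{Opt}(I^*)\le\alpha_\delta+k\delta W+kW\sqrt{q|S|/H}.$$

Finally use $\mathrm{Opt}(I^*)\ge\gamma\,\mathrm{CLP}(I^*)$, $\gamma\le1$ and $W\le1/\rho$, and let $H\to\infty$. □

### 2.4 The Forecast–Algorithm and Its Performance.

---

**procedure** FORECAST–ALGORITHM

1. Take an optimal solution $(\alpha_\delta,F,\theta)$ of (2.2) and (2.3), and draw $f\sim F$.
2. **For** each arriving variable $x$:
   - compute $g_{x,s}$ for all $s\in S$;
   - find a distribution $\sigma_x$ with $\sum_s\sigma_x(s)g_{x,s}\ge0$ in every coordinate;
   - draw $s_x\sim\sigma_x$, and record $s_x$ and the position of $x$;
   - draw the value of $x$ from $f(s_x)$.

Figure 1: The Forecast–Algorithm

---

*Proof of Theorem 1.1(a).* Choose $\delta\le\varepsilon\rho/(2k)$. The ratio follows from Lemmas 2.2 and 2.4. Step 1 does not depend on the instance, and $f$ is read off the shared random string. Processing $x$ takes a constant number of operations for each of its constraints, plus the solution of one linear program of constant size. □

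## 3 Can a Local Greedy Algorithm Do Better?

Fix an instance $I$ whose variables are $1,\dots,m$, in this order. We turn a causal solution into a planted assignment of a large random instance. Equations (1.1) will ensure that the past of a constraint shows no trace of the planting.

### 3.1 A Random Instance.

Let $(p,\mu)$ be feasible for the causal LP of $I$, and let $D,N$ be positive integers. The random instance $X(p,\mu)$ has $N$ variables of *type* $v$ for each $v\in[m]$. The types arrive in increasing order. The names of the variables are a uniformly random permutation of $[mN]$.

Each variable $u$ of type $v$ receives an independent hidden value $\pi(u)\sim p_v$. Consider a constraint $C=(P;v_1,\dots,v_r)$ of $I$ and variables $u_1,\dots,u_r$ of these types. Given the hidden values, we insert an independent Poisson number of unit-weight copies of $(P;u_1,\dots,u_r)$, with mean
$$\frac{Dw_C}{N^{r-1}}\cdot\frac{\mu_C(\pi(u_1),\dots,\pi(u_r))}{\prod_i p_{v_i}(\pi(u_i))}.\tag{3.1}$$
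Equal constraints are merged, by adding weights, when shown to the algorithm. By (1.1), $p_v(a)=0$ implies $\mu_C^v(a)=0$, so (3.1) accounts for all the mass of $\mu_C$.

Let $X$ be the instance obtained from an optimal causal solution. Evaluating the hidden assignment gives
$$\mathbb E\,\mathrm{Opt}(X)\ge DN\cdot\mathrm{CLP}(I).\tag{3.2}$$
Let $X^0$ be the instance obtained from the feasible solution in which all $p_v$ and $\mu_C$ are uniform.

**Lemma 3.1.** *For every $\varepsilon>0$ there is a $D$ such that $\mathbb E\,\mathrm{Opt}(X^0)\le(1+\varepsilon)DN\cdot\mathrm{Opt}(I)$ for all $N$.*

*Proof.* In $X^0$ the means (3.1) equal $Dw_C/N^{r-1}$. Fix an assignment, and let $y_v$ be its empirical distribution on type $v$. Its value $Y$ has mean $DN\,\mathrm{val}_I(y)\le DN\,\mathrm{Opt}(I)$. It is a combination of independent Poisson variables with coefficients in $[0,1]$. Hence $\mathbb Ee^{tY}\le\exp((e^t-1)DN\,\mathrm{Opt}(I))$ for $t>0$. Summing over the $q^{mN}$ assignments and using Jensen's inequality yields
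$$\mathbb E\,\mathrm{Opt}(X^0)\le\frac{mN\ln q}{t}+\frac{e^t-1}{t}\,DN\,\mathrm{Opt}(I).$$
Choose $t$ small and then $D$ large. □

### 3.2 Algorithms without Working Memory.

Let $e$ be a constraint of an instance. Its *active* variables form the smallest set that contains the variables of $e$ and, with any variable, all earlier variables sharing a constraint with it. The *view* of $e$ consists of all constraints containing an active variable, with $e$ marked, together with the positions of the active variables. Inactive variables appear by name only.

Consider a deterministic local greedy algorithm without working memory. By induction along the order, the view determines the records and values of all active variables. It therefore determines the payoff of $e$.

For a constraint $C$ of $I$, consider the following experiment. Choose uniform variables $u_1,\dots,u_r$ of the types in $C$. Generate $X(p,\mu)$, except that the hidden values of these variables are drawn jointly from $\mu_C$. Add one further copy $e$ of $(P;u_1,\dots,u_r)$. Let $\mathcal V_C(p,\mu)$ be the distribution of the view of $e$.

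**Lemma 3.2.** *Fix $I$, $C$, $D$ and two causal solutions. As $N\to\infty$, the total variation distance between their distributions $\mathcal V_C$ tends to zero.*

*Proof.* The *shape* of a view is obtained by forgetting names and positions, but keeping the types of the active variables. The experiment is invariant under permutations of the names, and of the positions within each type. Given its shape, the view is thus uniform among the views of that shape. It suffices to show that the shape has a limit distribution independent of $(p,\mu)$.

For a stub $\beta$ at $v$, put $w_\beta=\sum_{C':\,C'|_v=\beta}w_{C'}$. Define a random tree, starting from $e$ with its $r$ active variables. Each active variable of type $v$ receives, independently for each stub $\beta$ at $v$, a Poisson number of new constraints with mean $Dw_\beta$. Such a constraint has the payoff of $\beta$ and holds

- the given variable in the place of $v$,
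- new active variables of the earlier types listed in $\beta$,
- new inactive variables in the places marked $*$.

Types decrease along every branch, so the tree is finite almost surely. Its distribution does not involve $(p,\mu)$.

Now condition on $e$ and the hidden values in the actual experiment. With probability $1-o(1)$, each letter $a$ has frequency $p_v(a)\pm N^{-1/3}$ in each type $v$. Explore the view by taking the active variables one at a time and exposing all their unexposed constraints.

Suppose a bounded number of variables has been met, and we take a variable of type $v$ with hidden value $a$. All means (3.1) are $O(N^{1-r})$. So with probability $1-O(1/N)$, no new constraint contains a second variable already met, and no two new constraints share a second variable. For each $C'\ni v$, the number of new copies of $C'$ whose other variables have not been met is an independent Poisson variable with mean
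$$Dw_{C'}\,\frac{\mu_{C'}^v(a)}{p_v(a)}+o(1).$$
The shape shows only the stub $C'|_v$. By (1.1), the means belonging to a stub $\beta$ add up to $Dw_\beta+o(1)$, *whatever the hidden value $a$ is*.

Hence the probability of each finite tree shape converges to its probability in the random tree. These limits sum to one, which gives convergence in total variation. □

**Lemma 3.3.** *For every $\varepsilon>0$ there are $D$ and $N$ such that every deterministic local greedy algorithm without working memory has expected value at most $(1+2\varepsilon)DN\cdot\mathrm{Opt}(I)$ on $X$.*

*Proof.* A Poisson variable $Z$ with mean $z$ satisfies $\mathbb E[Zh(Z)]=z\,\mathbb E[h(Z+1)]$. Apply this to each count in (3.1) and average over the hidden values. The expected value of the algorithm on $X(p,\mu)$ becomes
$$DN\sum_Cw_C\;\mathbb E_{\mathcal V_C(p,\mu)}[\text{payoff of }e].$$
The payoff is a function of the view with values in $[0,1]$. By Lemma 3.2, the expected values on $X$ and on $X^0$ differ by $o(N)$ for fixed $D$, uniformly over all algorithms. On $X^0$ no algorithm exceeds the optimum. Take $D$ from Lemma 3.1 and then $N$ large. □

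### 3.3 Sublinear Working Memory Does Not Help.

*Proof of Theorem 1.1(b).* Consider a local greedy algorithm with ratio $c$ and $b(n)=o(n)$ bits of working memory. Fix $D,N$ as in Lemma 3.3 and put $n_0=mN$. Take the disjoint union of $K$ independent copies $X_1,\dots,X_K$ of $X$. Present it in $n_0$ rounds, where round $i$ presents the $i$th variable of $X_1,\dots,X_K$ in turn.

By (3.2) the expected value of the algorithm is at least $cKDN\cdot\mathrm{CLP}(I)$. We bound it from above for each fixed random string.

Let $Z$ list the memory contents at the beginnings of the rounds, and put $Y_j=(Z,X_1,\dots,X_{j-1})$. From $Y_j$ we can simulate, round by round, all steps on the first $j-1$ copies. Thus $Y_j$ determines the memory contents before every step on $X_j$. Hard-wire these contents. On $X_j$ the algorithm then acts as a deterministic algorithm without working memory, selected by $Y_j$.

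The copies are independent, so the chain rule for mutual information gives
$$\sum_j\mathrm I(X_j;Y_j)=\sum_j\mathrm I(X_j;Z\mid X_1,\dots,X_{j-1})\le \mathrm H(Z)\le n_0\,b(Kn_0)=o(K).$$
Let $d_j$ be the total variation distance between the law of $(X_j,Y_j)$ and the product of its marginals. By Pinsker's inequality the average of the $d_j$ tends to zero as $K\to\infty$.

Under the product law Lemma 3.3 applies. Couple the two laws so that they disagree with probability $d_j$. By Cauchy–Schwarz, the expected value on $X_j$ is at most
$$(1+2\varepsilon)DN\,\mathrm{Opt}(I)+\sqrt{d_j\,\mathbb E[W(X)^2]}.$$
The second moment is finite and does not depend on $K$. Averaging over $j$ and letting $K\to\infty$ gives $c\cdot\mathrm{CLP}(I)\le(1+2\varepsilon)\mathrm{Opt}(I)$. Since $I$ and $\varepsilon$ were arbitrary, $c\le\gamma(\Gamma)$. □

*Proof of Theorem 1.1(c).* Lemmas 2.2 and 2.4 and part (b) give $\gamma-2k\delta/\rho\le\alpha_\delta\le\gamma$. For rational payoffs, $\alpha_\delta$ is the optimum of an explicit rational linear program. □

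## 4 Can an Online Algorithm Beat the Basic LP?

An unrestricted algorithm can analyze everything it has seen and may discover a planted assignment. We therefore use a different construction. Each revealed part of the instance has many good assignments, and only later constraints show how the assignments of different parts fit together.

### 4.1 A Symmetric Gadget.

Fix an instance $I$ with $W(I)=1$. The polytope of the basic LP is rational, so there is an optimal solution $(p,\mu)$ whose entries are multiples of $1/M$ for some integer $M$.

Let $U$ be the set of pairs $(v,g)$, where $v$ is a variable of $I$ and $g\in\Sigma^M$ has empirical distribution $p_v$. The symmetric group $G$ on $[M]$ acts on $U$ by permuting the coordinates of $g$.

The gadget $T$ is an instance on $U$. For each $C=(P;v_1,\dots,v_r)$, spread the weight $w_C$ evenly over all constraints $(P;(v_1,g_1),\dots,(v_r,g_r))$ for which $(g_1,\dots,g_r)$ has joint empirical distribution $\mu_C$. Then $T$ is invariant under $G$, and the assignment $d(v,g)=g(1)$ has value $\mathrm{LP}(I)$.

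For $y\in\Delta^U$, put $\bar y=\mathbb E_{\sigma\in G}[y\circ\sigma]$ and $y^\circ=y-\bar y$. The map $y\mapsto y^\circ$ is an orthogonal projection commuting with $G$, and $\|y^\circ\|^2\le|U|$. Since $\bar y(v,g)$ depends only on $v$, we have $\mathrm{val}_T(\bar y)\le\mathrm{Opt}(I)$. With (2.1) this gives
$$\mathrm{val}_T(y)\le\mathrm{Opt}(I)+k\sqrt q\,\|y^\circ\|.\tag{4.1}$$

### 4.2 The Hard Instance.

Let $B$ be large and $L=B^B$. Divide the time line $[L]$ recursively into $B$ equal intervals. We use the intervals of depths $1,\dots,B$, so each time lies in exactly $B$ of them. Write $J^-$ and $J^+$ for the first and last time of an interval $J$.

Separately, take a complete $B$-ary tree of height $L$, with its leaves at height 0. Each edge between heights $t-1$ and $t$ carries an independent uniform element of $G$, called a *permutation of time $t$*. For a leaf $z$, let $z_t$ be its ancestor at height $t$. Let $\sigma_{z,t}$ be the product of the permutations on the path from $z$ to $z_t$, with later ones on the left. In particular $\sigma_{z,0}$ is the identity.

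The variables are the triples $(J,\zeta,u)$, where $J$ is an interval, $\zeta$ is a node of height $J^-$, and $u\in U$. They arrive in order of increasing $J^+$, with ties broken in a fixed way.

Given the permutations, the weight of a constraint is its probability in the following experiment.

1. Draw a uniform leaf $z$ and a uniform time $\xi\in[L]$.
2. Draw a constraint $(P;u_1,\dots,u_r)$ of $T$ according to its weight.
3. Draw $J_1,\dots,J_r$ independently and uniformly from the intervals containing $\xi$.
4. Apply $P$ to the variables $\big(J_i,\ z_{J_i^-},\ \sigma_{z,J_i^-}\,u_i\big)$, for $i=1,\dots,r$.

These variables are distinct, since $u_1,\dots,u_r$ belong to distinct variables of $I$.

**Lemma 4.1.** *(a) For every choice of the permutations, the optimum is at least $\mathrm{LP}(I)$.*

*(b) The weighted constraints containing a variable $(J,\zeta,u)$ depend only on permutations of time at most $J^+$.*

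*Proof.* (a) Give $(J,\zeta,u)$ the value $d(\sigma_\zeta u)$, where $\sigma_\zeta$ is the product along the path from $\zeta$ to the root. The $i$th variable in Step 4 receives $d(\sigma_{z,L}u_i)$. By the invariance of $T$, the expected payoff for each $z$ is $\mathrm{val}_T(d)=\mathrm{LP}(I)$.

(b) The variable occurs only if $\xi\in J$. Step 4 then uses only permutations of time at most $\max_iJ_i^-\le\xi\le J^+$. □

### 4.3 The Performance of an Online Algorithm.

Fix a deterministic online algorithm. Let $A_{J,\zeta}\in\Delta^U$ list the values it gives to the variables $(J,\zeta,u)$. By Lemma 4.1(b) and the order of arrival, $A_{J,\zeta}$ depends only on permutations of time at most $J^+$. Put
$$y_{J,z}=A_{J,z_{J^-}}\circ\sigma_{z,J^-},\qquad Y_{\xi,z}=\frac1B\sum_{J\ni\xi}y_{J,z}.$$
The intervals in Step 3 are independent, so the algorithm obtains the value $\mathbb E_{\xi,z}\,\mathrm{val}_T(Y_{\xi,z})$. In view of (4.1), we need to show that $Y^\circ_{\xi,z}$ is small. Expectations below are over $z$, $\xi$ and the permutations.

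**Lemma 4.2.** *If $J$ and $K$ are disjoint intervals, then $\mathbb E\langle y^\circ_{J,z},y^\circ_{K,z}\rangle\le|U|/\sqrt B$.*

*Proof.* Assume $J^+<K^-=t$. Condition on the node $\zeta=z_t$ and on all permutations of time less than $t$. Let $\sigma_1,\dots,\sigma_B$ be the permutations on the edges between $\zeta$ and its children. They are still independent and uniform. For $z$ below the $j$th child we have $\sigma_{z,t}=\sigma_j\sigma_{z,t-1}$, and hence
$$\langle y^\circ_{J,z},y^\circ_{K,z}\rangle=\big\langle y^\circ_{J,z}\circ\sigma_{z,t-1}^{-1}\circ\sigma_j^{-1},\ A^\circ_{K,\zeta}\big\rangle.$$

Let $V_j$ be the average of $y^\circ_{J,z}\circ\sigma_{z,t-1}^{-1}$ over these leaves. Since $J^+<t$, the conditioning fixes $V_j$. Its average over $G$ is zero, and $\|V_j\|^2\le|U|$. The vectors $V_j\circ\sigma_j^{-1}$ are therefore independent with mean zero, so their average $V$ satisfies $\mathbb E\|V\|^2\le|U|/B$. The conditional expectation in question is
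$$\mathbb E\langle V,A^\circ_{K,\zeta}\rangle\le\sqrt{|U|}\;\mathbb E\|V\|\le|U|/\sqrt B.\qquad\square$$

**Lemma 4.3.** $\mathbb E\|Y^\circ_{\xi,z}\|^2\le3|U|B^{-1/4}$.

*Proof.* Let $J_h(\xi)$ be the interval of depth $h$ containing $\xi$. Take $h<h'$ and condition on $J_h(\xi)=J$. Then $J_{h'}(\xi)$ is uniform among at least $B$ disjoint intervals $K\subseteq J$. By Lemma 4.2, the average of their vectors $y^\circ_{K,z}$ has second moment at most $|U|/B+|U|/\sqrt B\le2|U|/\sqrt B$. Cauchy–Schwarz gives
$$\mathbb E\big\langle y^\circ_{J_h(\xi),z},\,y^\circ_{J_{h'}(\xi),z}\big\rangle\le\sqrt2\,|U|B^{-1/4}.$$
Now expand $\|Y^\circ_{\xi,z}\|^2$. The diagonal terms contribute at most $|U|/B$, and the claim follows. □

*Proof of Theorem 1.2.* By (4.1) and Lemma 4.3, every deterministic online algorithm has expected value at most
$$\mathrm{Opt}(I)+k\sqrt{3q|U|}\;B^{-1/8}.$$
Averaging over the random string, the same bound holds for a randomized algorithm. If that algorithm has ratio $c$, its expected value is at least $c\cdot\mathrm{LP}(I)$ by Lemma 4.1(a). Letting $B\to\infty$ gives $c\le\mathrm{Opt}(I)/\mathrm{LP}(I)$ for every $I$, and so $\kappa\le\lambda$. Theorem 1.1(a) gives $\gamma\le\kappa$. □

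## A Proof of Theorem 1.3

To bound $\gamma$ from below, it suffices to round an arbitrary causal solution $(p,\mu)$ offline. The equalities then follow from Theorem 1.2.

**(a)** We use the rounding of [21, 20], with a martingale argument in place of the consistency of the basic LP. Let $\varphi(z)=1+(qz-1)/k$. On $[0,1]$ this function is increasing and takes values in $[0,q]$. Give each $x$ the value $a$ independently with probability $\varphi(p_x(a))/q$.

Fix a payoff $P$ of arity $r$ that occurs in the instance. Draw a constraint $C$ with this payoff, proportionally to its weight, and draw $A\sim\mu_C$. Let $\beta_j$ be the stub of $C$ at its $j$th earliest variable $x_j$. Then $\beta_j$ determines $\beta_1,\dots,\beta_{j-1}$. Equation (1.1) says that, given $\beta_j$, the entry of $A$ at $x_j$ has distribution $p_{x_j}$. (This conditioning on the past is the reason for the word "causal", which we borrow from optimal transport [1].)

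Fix $a\in\Sigma^r$, and put $Z_0=\Pr[A=a]$ and $Z_j=\Pr[A=a\mid\beta_j]$. This is a martingale. Moreover, $Z_j$ is at most the probability that $p_{x_j}$ gives to the corresponding entry of $a$. The rounding therefore produces $a$ on $C$ with probability at least $q^{-r}\,\mathbb E\prod_{j=1}^r\varphi(Z_j)$.

All positive integer powers of $\varphi$ are convex on $[0,1]$. Conditional Jensen, applied for $j=r,\dots,1$, gives $\mathbb E\prod_j\varphi(Z_j)\ge\varphi(Z_0)^r$. Since $\varphi\le q$, and by Bernoulli's inequality,
$$q^{-r}\varphi(Z_0)^r\ge q^{-k}\varphi(Z_0)^k\ge q^{1-k}Z_0.$$
Multiply by $P(a)$, sum over $a$, and take the weighted sum over the payoffs. This shows $\gamma\ge q^{1-k}$.

For the converse, identify $\Sigma$ with $\mathbb Z_q$ and take all $q^k$ conjunctions on the same $k$ variables, each with weight one. Then $\mathrm{Opt}=1$. For the conjunction requiring $a$, let $\mu_C$ be uniform on the $q$ shifts $a+(t,\dots,t)$. All marginals are uniform, so $\mathrm{LP}\ge q^{k-1}$.

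**(b)** Let $\alpha$ be the stated minimum, so that $(1-\alpha)c_0\ge\alpha|c_{12}|$ for all $P$. Round independently, giving $x$ the mean $\alpha b_x$, where $b_x$ is the mean of $p_x$. A unary constraint obtains $c_0+\alpha c_1b_x\ge\alpha(c_0+c_1b_x)$.

Group the binary constraints by the stub at their earlier variable. Let the weighted average of the $\mu_C$ in a group have coordinate means $b,b'$ and product mean $m$. By (1.1), $b$ and $b'$ are also the group averages of $b_x$ in the two positions. The earlier variable is the same throughout the group, so the average rounded payoff is
$$c_0+\alpha(c_1b+c_2b')+\alpha^2c_{12}bb'.$$
Subtracting $\alpha$ times the average causal value leaves
$$(1-\alpha)c_0-\alpha c_{12}(m-\alpha bb').$$
The number $m-\alpha bb'$ is a convex combination of $m$ and the covariance $m-bb'$, both of which lie in $[-1,1]$. The difference is therefore nonnegative, and $\gamma\ge\alpha$.

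If $\alpha=1$ we are done. Otherwise place the four sign variants of a minimizing $P$ on one pair of variables. Every assignment has value $4c_0$. With uniform marginals the basic LP obtains $4(c_0+|c_{12}|)$. Hence $\lambda\le\alpha$.

**(c)** Write $p_x$ for the probability of the value 1. *Threshold rounding* draws one uniform $t\in[0,1]$ and sets $x=1$ iff $p_x\ge t$. It satisfies $\overline x\vee y$ with probability $1-(p_x-p_y)^+$, which is the most that any distribution with these marginals allows. It also preserves the value of unit clauses. Hence $\lambda=1$.

For a causal solution, use the all-zeros and the all-ones assignment with probability $\frac16$ each, and threshold rounding otherwise. A unit clause of causal value $z$ is satisfied with probability $\frac16+\frac23z\ge\frac56z$.

Group the implications as in (b). Let $p$ and $p'$ be the group averages of $p_x$ and $p_y$, and put $d=(p-p')^+$. By (1.1) the average causal value is at most $1-d$. We have $(p_x-p_y)^+\le p_x(1-p_y)$, and one of the two factors is constant in the group. The average probability of a violation is thus at most
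$$\tfrac23\,p(1-p')\le\tfrac23\big(p(1-p)+d\big)\le\tfrac16+\tfrac23d.$$
So the average rounded payoff is at least $\frac56(1-d)$, and $\gamma\ge\frac56$.

For the converse we use a standard example (see [17, 13]). Present $x$ first, with the clauses $\overline x\vee y$ and $x\vee\overline y$. Add one of the unit clauses $y$, $\overline y$ at random. All weights are one, and the optimum is 3. With probability $\frac12$ the value of $x$ disagrees with the unit clause, and then a clause is lost. Hence $\kappa\le\frac56$.

**(d)** Let $\Sigma=\{-1,1\}$ and take the payoffs $1\pm x$ and $15\pm xyz$. Scaling them into $[0,1]$ is absorbed by the weights.

*We show $\gamma\le\frac{130}{139}$.* Use the variables $x,y,z_1,z_{-1},y',z'$, in this order. Take $1-x$ and $1+y$ with weight 2 each. For each $s\in\{-1,1\}$, take

- $1+sz_s$ with weight 1,
- $15+s\,xyz_s$ with weight 1,
- $15+s\,xy'z'$ with weight 3.

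With $z=(z_1-z_{-1})/2$, an assignment has value $126+2(xyz-x+y+z)$. The bracket is multilinear and equals $\pm2$ on $\{-1,1\}^3$, so $\mathrm{Opt}\le130$.

In the causal LP, give $x$ the mean $-\frac12$, fix $y=1$ and $z_s=s$, and let $y',z'$ be uniform. The ternary constraint of weight 1 uses the assignment $(1,1,s)$. The one of weight 3 uses $(-1,y',-sy')$ with $y'$ uniform. These two constraints have the same stub at $x$, and their weighted mean at $x$ is $-\frac12$. All other stubs belong to a single constraint, so (1.1) holds. Every ternary constraint has payoff 16, and the total value is $128+3+4+4=139$.

*We show $\lambda\ge\alpha:=\frac{405}{433}$.* Round a solution of the basic LP independently, multiplying all means by $\alpha$. Unary constraints are handled as in (b). By symmetry it remains to treat $15+xyz$, with coordinate means $b_1,b_2,b_3$ and product mean $m$. Since $15(1-\alpha)=\frac{28}{27}\alpha$, we need
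$$m-\alpha^2b_1b_2b_3\le\tfrac{28}{27}.$$
This is clear if $b_1b_2b_3\ge0$. Otherwise, after negating two coordinates if necessary, all $b_i$ are negative. Put $t=-(b_1+b_2+b_3)\in(0,3]$. On $\{-1,1\}^3$ we have $xyz\le2+x+y+z$, so $m\le\min\{1,2-t\}$. Also $-b_1b_2b_3\le t^3/27$. The function $\min\{1,2-t\}+t^3/27$ has its maximum $\frac{28}{27}$ at $t=1$.

Finally $130\cdot433=56290<56295=405\cdot139$, and therefore $\gamma<\lambda$. □
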